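# (3/2 + ε)-Approximations for Vector Packing with a Sharable Dimension in Identical Bins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colored items are to be packed in bins that have two limited resources. Every item needs its own portion of the first resource, while all items of one color in a bin use a common allocation of the second. Shachnai and Tamir introduced this problem, *vector packing with a sharable dimension*, and obtained the ratio $e/(e-1)+\varepsilon$ for maximizing the packed profit in identical bins. We ask how many identical bins an efficient algorithm needs in order to pack *all* the items.

We show that the asymptotic approximation threshold is $3/2$. For every fixed $\varepsilon>0$, a deterministic polynomial time algorithm uses at most $(3/2+\varepsilon)\mathrm{OPT}+O_\varepsilon(1)$ bins, and no asymptotic ratio below $3/2$ is possible unless $P=NP$. The same method gives a $(3/2+\varepsilon)$-approximation for maximizing the profit in identical bins, which improves on $e/(e-1)\approx1.582$. The item sizes, the number of colors and the shared requirements are all arbitrary. If the non-sharable capacity may be exceeded by a factor $1+\varepsilon$, both ratios drop to $1+\varepsilon$.

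## 1 Introduction

### 1.1 Problem Statement

An instance of *vector packing with a sharable dimension (VPSD)* [13] has $n$ items, partitioned into $M$ colors. Item $i$ has a size $s_i$ and a profit $p_i\ge0$, and color $k$ has a compartment requirement $c_k$. A bin has volume $V$ and $C$ compartments. A set of items fits in a bin if its total size is at most $V$ and the requirements of its *distinct* colors sum to at most $C$.

Throughout this paper the bins are identical. We scale so that $V=C=1$, and assume that $s_i,c_k\in[0,1]$. We consider two objectives.

- In *Max-VPSD*, the problem of [13], there are $N\le n$ bins and the packed profit is to be maximized. We denote the optimum by $\mathrm{OPT}_N$.
- In *Min-VPSD*, all items must be packed and the number of bins is to be minimized. We denote the optimum by $\mathrm{OPT}$.

The second problem does not seem to have been studied. With one item per color it is two-dimensional vector bin packing. With equal requirements it is class constrained bin packing.

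### 1.2 Applications

In the media-on-demand and caching applications of [6, 13], a bin is a server, a color is a file, and an item is a request for that file. Each request takes its own bandwidth, and one stored copy of a file serves all requests for it on that server. Max-VPSD asks which requests an existing system should accept. Min-VPSD asks how many servers are needed to accept them all.

### 1.3 Our Results

The following results hold for identical bins and every fixed $\varepsilon>0$. All algorithms are deterministic.

- For integer profits, we pack profit at least $\mathrm{OPT}_N$ in $(3/2+\varepsilon)N+O_\varepsilon(1)$ bins. The running time is polynomial in the input length and the total profit (Theorem 5.1).
- For Min-VPSD,
  - a polynomial time algorithm uses $(3/2+\varepsilon)\mathrm{OPT}+O_\varepsilon(1)$ bins (Theorem 5.2);
  - a standard reduction shows that $3/2$ is best possible unless $P=NP$ (Theorem 5.3).
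- For Max-VPSD, a polynomial time algorithm packs profit at least $\mathrm{OPT}_N/(3/2+\varepsilon)$ (Theorem 6.2). We do not claim that this ratio is tight.
- If the algorithm may use bins of volume $1+\varepsilon$, the ratio $3/2+\varepsilon$ becomes $1+\varepsilon$ for both problems (Theorem 7.1).

The exponents in the running times grow rapidly with $1/\varepsilon$.

Our starting point is an idea of Bansal, Eliáš and Khan [1] for vectors without colors. They replace every two bins by three, so that each bin has slack in one dimension or holds at most two items. Bins with slack are handled by rounding, and the others by matching.

Sharing creates two further obstacles. First, the algorithm must itself divide each color among bins. Doing so exactly is NP-hard, and even one tiny leftover item needs $c_k$ new compartments. Second, a color may occur in many two-item bins, so the choices for these bins no longer form a matching. Removing the first obstacle can already cost half a bin per bin, as can creating the slack. Our main structural result (Theorem 3.2) is that a *single* extra half bin per bin creates the slack and removes both obstacles.

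### 1.4 Related Work

Shachnai and Tamir [13] gave a polynomial time approximation scheme (PTAS) for Max-VPSD with one bin, with a fixed number of colors, and for a class of data placement instances. For general instances with identical bins, their greedy algorithm has ratio $e/(e-1)+\varepsilon$. Fleischer et al. [6] obtained this ratio for arbitrary bins. We know of no better earlier ratio for general instances with identical bins. For one item per color, Cohen, Kulik and Shachnai [3] gave a randomized algorithm that packs a fraction $1-\frac{\ln2}{2}-\varepsilon\approx0.653$ of the optimal profit.

Two-dimensional vector bin packing has no asymptotic PTAS unless $P=NP$ [14, 11]. The ratio $3/2+\varepsilon$ was obtained in [1], which also treats resource augmentation in all dimensions but one. Kulik, Mnich and Shachnai [10] gave a randomized asymptotic $(4/3+\varepsilon)$-approximation. Thus the threshold $3/2$ for Min-VPSD lies strictly above what is achievable without sharing.

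Class constrained bin packing was studied in [12] and by Epstein, Imreh and Levin [4]. It has asymptotic approximation schemes when $M$ is fixed, but not in general unless $P=NP$. Even for this special case we are not aware of an earlier asymptotic ratio of $3/2+\varepsilon$ when $M$ and $C$ are arbitrary. Jansen, Lassota and Maack [8] gave schemes for its makespan version, which corresponds to relaxing the volume.

We also use linear grouping [5] and the bound of Karmarkar and Karp [9]. The idea of rounding a budgeted matching by cutting long paths is taken from [2, 7].

## 2 Blocks and Regular Packings

We assume that $1/\varepsilon$ is an even integer and that $\varepsilon\le1/20$. The notation $O(\cdot)$ hides absolute constants. We write $s(\cdot)$, $p(\cdot)$ and $c(\cdot)$ for total size, profit and requirement.

A *block* of color $k$ is a possibly empty set of items of that color; its requirement is $c_k$. We view a bin as a collection of blocks whose sizes and whose requirements each sum to at most 1. Two blocks of one color may lie in the same bin, in which case both pay for compartments. Such a bin is certainly feasible for VPSD.

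A block is *small* if its size and requirement are both at most $\varepsilon$. A small block that is the only block of its color may be designated a *grain*. All other blocks are *ordinary*.

### 2.1 Packing Small Blocks

**Lemma 2.1** *Suppose that blocks of size and requirement at most $2\varepsilon$ can be fractionally assigned to the unused capacities of $m$ bins. Then they can be packed, in polynomial time, in these bins and $\lceil4\varepsilon m\rceil$ new bins.*

**Proof:** The assignment polytope has one equation per block and $2m$ capacity constraints. Hence, at a vertex, at most $2m$ blocks are split. Pack these in new bins, $1/(2\varepsilon)$ per bin. □

**Lemma 2.2** *Let $K=4/\varepsilon^2$. Items that fit in $N$ bins have a packing in $N_1\le(1+5\varepsilon)N+1$ bins, in which the blocks in each bin have distinct colors and at most $K$ of them are ordinary.*

**Proof:** Regard the small blocks of the given packing as fractionally assigned. Suppose that a color has two small blocks $X,Y$, with assignment vectors $x,y$. Replace them by $X\cup Y$, with the vector
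$$\frac{s(X)x+s(Y)y}{s(X)+s(Y)},$$
or with $x$ if both sizes are zero. In each bin the used volume is unchanged, and the used compartments do not increase. Repeat until every color has at most one small block. The merged blocks have size at most $2\varepsilon$, so Lemma 2.1 restores integrality.

At most $2N/\varepsilon$ blocks are not small. Designate as a grain every small block that is the only block of its color. Each other small block can be charged to a distinct block that is not small, so at most $4N/\varepsilon$ blocks are ordinary. Merge blocks of equal color within each bin. Finally, split the bins so that each has at most $K$ ordinary blocks. This adds at most $4N/(\varepsilon K)=\varepsilon N$ bins. □

We need the following result on one-dimensional bin packing. A *pattern* is a multiset of elements of total length at most 1.

**Lemma 2.3** [9] *Suppose that patterns are given nonnegative weights of total $W$, and every element is covered with weight at least 1, counting multiplicities. Then the elements fit in $W+O(\log^2(W+2))$ unit bins.*

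### 2.2 Regular Packings

Let $A$ be a set of items, each of size more than $1/2$, which we call *solitary*. Some blocks that consist of a single solitary item are marked *free*. All other blocks are *bound*.

A packing is *$(A,H,\delta)$-regular* if every bin has at most $H$ ordinary blocks and is assigned one of the following kinds.

- A *V-bin* has total size at most $1-\delta$.
- A *C-bin* has total requirement at most $1-\delta$, and each of its bound blocks is the only bound block of its color.
- A *simple bin* holds one block, or two blocks whose sizes and requirements are all at most $1/2$.
- A *pair bin* holds one free block and one bound block with no solitary item.

In addition, grains occur only in V-bins and C-bins, and every color has two properties.

- **(P1)** At most one of its bound blocks contains a solitary item or lies in a pair bin.
- **(P2)** If it has two or more bound blocks, one of them lies in a V-bin.

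Property (P1) will let us treat a color as one vertex in a matching. Property (P2) provides room for its leftover items.

## 3 Obtaining a Regular Packing

In this section we show that any packing can be made regular with about half as many bins again. The argument is existential. We (i) create slack in the bins that have no item of size close to 1, (ii) treat the bins that have such an item, and (iii) move a small amount of volume to establish (P1).

Let $L=3K/\varepsilon$, $H=KL$ and $\delta_1=\varepsilon/10$. For $t=1,\dots,1/\varepsilon$, let
$$\gamma_t=\frac{\delta_t}{HL},\qquad\delta_{t+1}=\frac{\gamma_t}{10}.$$

Start from the packing of Lemma 2.2, which we call the *initial* packing. An item is *tall* if its size exceeds $1/2$. For a tall item $a$, let $r_a$ be the total size of the other items in its block. The intervals $[\gamma_t,10\delta_t)$ are disjoint. Hence, for some $t$, at most $2\varepsilon N_1$ bins contain a tall item $a$ for which $1-s_a$ or $r_a$ lies in the $t$-th interval. Call these bins *exceptional*, and write $\delta=\delta_t$, $\gamma=\gamma_t$.

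A color is *light* if $c_k\le1/2$, and *heavy* otherwise. A bin has at most one heavy color. An item is *huge* if its size exceeds $1-\gamma$, and a bin with a huge item is *hard*. No hard bin is exceptional. The set of solitary items is
$$A_t=\{\text{huge items}\}\cup\{\text{tall items of light colors}\}.$$

We use three conventions in Sections 3.1 and 3.2. A grain is only moved as a whole. When items are taken out of an ordinary block, that block stays in place, even if it becomes empty. The items taken out form a new ordinary block, unless stated otherwise.

### 3.1 Bins with No Huge Item

A *light piece* is a grain, or a non-tall item in an ordinary block of a light color. We move items into half bins of two sorts. A *single half* is one block of size and requirement at most $1/2$. A *thin half* is a collection of blocks of total size at most $6\delta$ and total requirement at most $1/2$.

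To each bin that is not hard, apply the first of the following rules that is applicable.

1. If the bin is exceptional, move its tall item to a new simple bin.
2. If it has a solitary item $a$ with $r_a\ge10\delta$, move the other items of the block of $a$ to a single half. The color of $a$ is light, since $a$ is not huge.
3. If its total size is at most $1-2\delta$, do nothing.
4. If its light pieces have total size at least $6\delta$, proceed as follows.
   - (a) If some light piece has size at least $2\delta$, move it to a single half.
   - (b) Otherwise, divide the light colors of the bin into three groups, each of requirement at most $1/2$: a maximal such group, one further color, and the rest. In some group the light pieces have total size at least $2\delta$. Move a minimal set of them of size at least $2\delta$ to a thin half. This set has size less than $4\delta$.

After any of these rules, the bin has size at most $1-2\delta$. We declare it a V-bin.

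Call the bin *soft* if no rule applies. A soft bin has size more than $1-2\delta$. Its tall item, if any, has size at most $1-10\delta$, and its light pieces have total size less than $6\delta$. Therefore it has a heavy color, whose non-tall items in the bin have total size more than $2\delta$. Among these items choose a *chunk* of size in $[2\delta,1/2]$. This is one item if possible, and otherwise a minimal set of size at least $2\delta$.

For each heavy color $h$, pair up its soft bins. The two chunks of a pair are moved, as one block, to a new simple bin, and both soft bins become V-bins. If one soft bin $B$ of $h$ is left over, there are two cases.

- *The color $h$ occurs in a hard bin $B'$.* Move the huge item of $B'$ to a new simple bin, and add the chunk of $B$ to the block of $h$ in $B'$. Now $B'$ has size at most $1/2+\gamma$. Both $B$ and $B'$ become V-bins, and $B'$ is no longer called hard.
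- *The color $h$ occurs in no hard bin.* Call $B$ *odd*. Move all its light blocks to a thin half, except that a tall item of a light color stays behind as a block of its own. The rest of that item's block is moved even if it is empty. The moved blocks have size less than $6\delta$ and requirement at most $1-c_h<1/2$. The bin $B$ will be a pair bin if a tall light item stays, and a simple bin otherwise.

Finally, join the single halves in twos to form simple bins, and join the thin halves in twos to form V-bins.

Every V-bin created so far has size at most $1-2\delta$ and at most $2K$ ordinary blocks. Let $N_h$ be the number of bins that are still hard. An exceptional bin has caused one new bin, and each other non-hard bin has caused at most half of one. Hence the number of new bins is at most
$$\tfrac12(N_1-N_h)+\varepsilon N_1+1.\tag{1}$$

### 3.2 Bins with a Huge Item

Consider a color whose initial blocks all lie in the $N_h$ hard bins. Call it *local* if it has one block, and *spread* if it has two or more. We identify a local color with its block.

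Let $B$ be a hard bin, with huge item $a$ of color $\ell$. Let $S_B$ be the set of non-local colors in $B$, and let $\Lambda$ be the set of local colors in $B$ other than $\ell$. In Section 3.3 all items of the colors in $S_B$, except $a$, will leave $B$. Here we move out two collections of blocks, $D_B$ and $E_B$, such that
$$c(S_B)+2c(D_B)\le1,\qquad c(E_B)<3\varepsilon.\tag{2}$$
Each collection is empty unless specified below.

1. If $\Lambda$ is empty, $B$ will be a simple bin.
2. If $\Lambda$ can be split into two parts, each of requirement at least $\varepsilon$, let $D_B$ be the part of smaller requirement. The requirement left in $B$ is at most $1-\varepsilon\le1-\delta$, and $B$ will be a C-bin.
3. Otherwise, let $d\in\Lambda$ have the largest requirement, and let $E_B=\Lambda\setminus\{d\}$.
   - (a) If $\ell$ is not local, $B$ will be a pair bin holding $a$ and $d$.
   - (b) If $\ell$ is local and $c_d\le c_\ell$, let $D_B=\{d\}$. Then $B$ will be a simple bin.
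   - (c) If $\ell$ is local and $c_\ell<c_d$, let $D_B$ consist of the block of $\ell$ without $a$, even if it is empty. Then $B$ will be a pair bin holding $a$ and $d$.

In each case $2c(D_B)$ is at most the total requirement of the local colors of $B$. This gives the first inequality in (2). For the second, consider Case 3. If $c_d\ge\varepsilon$, then $c(E_B)<\varepsilon$, since Case 2 does not apply. If $c_d<\varepsilon$, then $c(\Lambda)<3\varepsilon$, since otherwise a minimal subset of requirement at least $\varepsilon$ would give the split in Case 2.

We also create one new, empty, ordinary block for each spread color. We pack these blocks and the collections $D_B,E_B$ as one-dimensional elements, whose lengths are their requirements. For each hard bin $B$, take two patterns, which are feasible by (2):

- the spread colors of $B$ together with two copies of $D_B$, with weight $1/2$;
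- $\lfloor1/(3\varepsilon)\rfloor$ copies of $E_B$, with weight $4\varepsilon$.

A spread color occurs in at least two hard bins, so every element is covered with weight at least 1. Apply Lemma 2.3 with $W=(1/2+4\varepsilon)N_h$.

There are at most $(K+2)N_1\le\varepsilon LN_1$ elements. Splitting the resulting bins so that each has at most $L$ elements therefore adds at most $\varepsilon N_1$ bins. An element has size less than $\gamma$ and at most $K$ ordinary blocks. Thus each new bin has size at most $L\gamma\le1-2\delta$ and at most $H$ ordinary blocks. We declare these bins V-bins. Their number is at most
$$\tfrac12N_h+O(\varepsilon)N_1+O_\varepsilon(1).\tag{3}$$

### 3.3 Packing the Remaining Items

For each color that now has an ordinary block in a V-bin, choose one such block as its *anchor*.

**Claim 3.1** *A color with no anchor has at most one block.*

**Proof:** This is clear for the color of a grain. Otherwise the initial blocks of the color are ordinary. None of them was in a bin that became a V-bin, since it would have stayed there. Hence they all were in odd or hard bins.

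Suppose that one was in an odd bin. The color is then heavy, since a light color would have a block in a thin half. A heavy color with an odd bin has no other odd bin and no hard bin, so it has one block.

Otherwise the color is spread or local. A spread color received an empty block in a V-bin. A local block is split only in Case 3(c), where one part goes to a V-bin. Hence the color is local and its block was not split. □

In particular, every color in a set $S_B$ has an anchor.

For each color with an anchor, consider every other block of this color that contains a solitary item or lies in a hard bin. Leave its solitary item, if any, in place as a free block, and remove the rest of the block.

Each removed set has size less than $\gamma$. This is immediate in a hard bin. Elsewhere, either the solitary item $a$ is already alone in its block, or it lies in its initial bin and Rules 1 and 2 of Section 3.1 did not apply. In the latter case $r_a<10\delta$ and the bin is not exceptional, so $r_a<\gamma$.

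There are at most $KN_1$ nonempty removed sets. For each color, arrange its nonempty removed sets in batches of $L$. Each complete batch becomes one block in a new simple bin, which adds at most $KN_1/L\le\varepsilon N_1$ bins. The incomplete batch is added to the anchor. A V-bin has at most $H$ anchors, so its size grows by at most $HL\gamma=\delta$ and remains at most $1-\delta$. Finally, redesignate the grains in simple and pair bins as ordinary.

This proves most of the following theorem.

**Theorem 3.2** *If a set of items fits in $N$ bins, then for some $t\le1/\varepsilon$ it has an $(A_t,H,\delta_t)$-regular packing in $(3/2+O(\varepsilon))N+O_\varepsilon(1)$ bins.*

**Proof:** The number of bins follows from Lemma 2.2, the bounds (1) and (3), and the last step. Each bin has at most $H$ ordinary blocks, and the V-bins have the required slack.

Apart from a free huge item, a hard bin now contains only unsplit local blocks. Hence the C-bins and simple bins of Section 3.2 are as required. In each pair bin, the color of the solitary item has an anchor, so this item was made free. The other block has no solitary item: it is a local block $d$, or the heavy block of an odd bin.

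For a color with no anchor, (P1) and (P2) follow from Claim 3.1. Now consider a color with an anchor. The anchor gives (P2), and it is the only bound block of the color that can contain a solitary item. If the color has a bound block in a pair bin, then the color is heavy and this bin is its unique odd bin. A solitary item of a heavy color is huge, so it cannot lie in a V-bin. The anchor then has no solitary item, and (P1) holds. □

## 4 An Approximation Scheme for Regular Packings

In this section the profits are integers with total $\hat P$, and "polynomial" means polynomial in the input length, $N'$ and $\hat P$. We fix $\varepsilon$, an integer $H\ge2$, and $\delta$ with $1/\delta$ an integer. A *constant* depends only on these three parameters.

We are given $A$ and $N'$, and compete against an unknown $(A,H,\delta)$-regular packing of profit $\pi$ in at most $N'$ bins. The scheme (i) guesses a division of the bins into containers, (ii) computes what each color can pack in a given set of containers, and (iii) distributes the containers by a matching. Let
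$$\sigma=\frac{\delta}{2H},\qquad\beta=\frac{\varepsilon}{H},\qquad\lambda=\beta\sigma.$$

### 4.1 Guessing the Containers

For $0\le z\le\hat P$, let $Q(k,z)$ be a set of non-solitary items of color $k$ with profit exactly $z$ and minimum size, if such a set exists. These sets are found by the usual knapsack dynamic program. If a color has only one bound block, we may assume that the non-solitary items of this block form a set $Q(k,z)$.

Consequently, every block in a C-bin has size $s(Q(k,z))$ or $s(Q(k,z))+s_a$, with $a\in A$. Let $Z$ consist of all numbers of these two forms, all $c_k$, and all multiples of $\sigma$ in $[0,1]$. This set has polynomial size.

A *container* has a type $(v,c,f)$, where $v,c\in Z$ and $f\in\{0,1\}$. It can hold one block of size at most $v$ and requirement at most $c$. It occupies volume $v+f\sigma$ and $c$ compartments. When $f=1$, we say that it has a *reserve*. A *template* is a multiset of at most $H$ containers that fit together in a bin. What they leave unused is its *residual capacity*.

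**Lemma 4.1** *There is a constant $T$ such that the regular packing can be rearranged in $N_2\le(1+\varepsilon)N'+2/\sigma+2$ bins, as follows.*

1. *The pair bins are unchanged. Every other bin has a template, and at most $T$ container types occur.*
2. *Every ordinary block outside the pair bins has its own container. This container has a reserve if the block came from a V-bin.*
3. *The grains stay in their bins and fit in the residual capacities.*

**Proof:** A simple bin gets one container $(1,1,0)$ or two containers $(1/2,1/2,0)$.

Classify the ordinary blocks of the V-bins by their size rounded up to a multiple $v$ of $\sigma$. Sort a class of $m$ blocks by non-increasing requirement, and cut it into consecutive groups of $\lceil\beta m\rceil$ blocks, the last possibly smaller. There are at most $1/\beta$ groups. In place of each block put a container $(v,c,1)$, where $c$ is the smallest requirement in its group. In any bin, the used compartments do not increase and the used volume grows by at most $2\sigma H=\delta$. Hence the grains still fit.

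The blocks of each group after the first go to the containers of the preceding group. Each block of the first group gets a new bin with a container $(v,1,1)$.

Treat the C-bins in the same way, with the two dimensions exchanged and without reserves. There are at most $2/\sigma+2$ classes and $HN'$ ordinary blocks in all. Thus the number of types is bounded by a constant, and at most $\beta HN'+2/\sigma+2$ bins are added. □

The number of templates on $T$ types is constant. We can therefore enumerate, in polynomial time, the types, the number of bins with each template, and the number of pair bins. We consider only guesses whose total number of bins $N_2$ satisfies the bound in Lemma 4.1.

### 4.2 Packing a Single Color

**Lemma 4.2** *Given a set of items and $q\ge1$ volumes, each at most 1, one can find in polynomial time a subset at least as profitable as any subset that can be packed in these volumes. One can also pack the chosen subset in the volumes, except for at most $\beta q$ "discarded" items and at most $q-1$ "overflow" items. Each overflow item has size at most $\lambda$.*

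**Proof:** Call an item *large* if its size exceeds $\lambda$, and fix an order of the large items by non-increasing size. Let $a_1,\dots,a_m$ be the large items of an optimal subset, in this order, so $m\le q/\lambda$. Let $g=\lfloor\beta q\rfloor+1$. Guess $m$ and the *leaders* $a_1,a_{g+1},a_{2g+1},\dots$, of which there are at most $1/(\beta\lambda)$.

Each leader starts an interval of the order, which extends up to the next leader or to the end. We know how many items the optimum takes from each interval. Take that many of the most profitable ones, and call the chosen items $b_1,\dots,b_m$, in order. Their profit is at least that of $a_1,\dots,a_m$.

Discard the items $b_j$ with $j<g$. Round the size of each other $b_j$ up to that of its leader. This leader is some $a_i$ with $i\ge j-g+1$, so the rounded $b_j$ fits in the place of $a_{j-g+1}$. Hence the rounded items can be packed. They have a constant number of distinct sizes, so dynamic programming over the volumes finds a packing.

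The total unused volume is now at least the total size of the non-large items in the optimum. By the knapsack dynamic program, choose a most profitable set of non-large items within this total. Lay these items along a line, and cut the line into $q$ segments whose lengths are the unused volumes. At most $q-1$ items are cut, and these are the overflow items.

We return the most profitable outcome among the guesses for which the rounded items can be packed. □

### 4.3 Reduction to Budgeted Matching

For a fixed guess, construct a bipartite multigraph with the solitary items on one side and the colors on the other. An edge $e$ has one or two endpoints. It carries a set of items $I_e$ and uses some resources. There are three kinds of edges.

1. For each $a\in A$ and each container type that can hold $\{a\}$, there is an edge at $a$ with $I_e=\{a\}$. It uses one such container.
2. For each small block $Q(k,z)$ and each template in use, there is an edge at $k$ with $I_e=Q(k,z)$. It uses volume $s(I_e)$ and $c_k$ compartments from the total residual capacity of the bins with this template.
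3. For each color $k$ and each multiset of guessed containers whose second coordinates are at least $c_k$, there are the following edges, all using these containers. The *pool* consists of the non-solitary items of color $k$.
   - (a) An edge at $k$ alone.
   - (b) For each $a\in A$ of color $k$, an edge between $k$ and $a$. Here $a$ is added to the pool.
   - (c) For each $a\in A$ whose color has requirement at most $1-c_k$, an edge between $k$ and $a$. It also uses a pair bin, in which $a$ is placed. The rest of this bin counts as one more container, of volume $1-s_a$.

An edge of the third kind is included only if it has exactly one container, or has a container with a reserve. Its set $I_e$ is obtained by applying Lemma 4.2 to the pool and the container volumes, excluding reserves. In case (c) we add $a$ to $I_e$. The graph has polynomial size.

We impose a constant number $w$ of *budgets*:

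- the number of containers of each type;
- the number of pair bins;
- the two total residual capacities of each template;
- a limit of $N'$ on the number of edges with an endpoint in $A$.

**Lemma 4.3** *For the correct guess, some matching satisfies the budgets and has $\sum_ep(I_e)\ge\pi$.*

**Proof:** Use the arrangement of Lemma 4.1. A free block outside the pair bins gives an edge of the first kind, and a grain gives an edge of the second kind.

The ordinary bound blocks of one color together give one edge of the third kind. Indeed, by (P1) exactly one of the cases (a)–(c) describes them. By (P2), one of their containers has a reserve if there are two or more. By Lemma 4.2, the edge has at least the profit of these blocks, plus that of the free item in case (c).

Each color and each packed solitary item lies on at most one of these edges. At most $N'$ solitary items are packed, since each has size more than $1/2$. □

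To round a fractional matching, we *release* some solitary items. A released item will get a bin of its own, and may then lie on several chosen edges. Let $b=w(2/\varepsilon+1)$.

**Lemma 4.4** *Suppose that some matching of profit at least $\pi$ satisfies the budgets. Then one can find in polynomial time a set $R\subseteq A$ and edge sets $\mathcal M,\mathcal M'$ such that:*

1. *each vertex outside $R$ lies on at most one edge of $\mathcal M\cup\mathcal M'$;*
2. *$\mathcal M$ satisfies the budgets, $|\mathcal M'|\le b$, and $|R|\le2\varepsilon N'+7w$;*
3. *$p(R)+\sum_{e\in\mathcal M\cup\mathcal M'}p(I_e\setminus R)\ge\pi$.*

**Proof:** Maximize $\sum_ep(I_e)x_e$ subject to the budgets, $x\ge0$, and $\sum_{e\ni v}x_e\le1$ for each vertex $v$. Let $x$ be an optimal vertex of this program. Let $F$ be the set of edges with $0<x_e<1$, and let $U$ be the set of endpoints of $F$ whose constraints are tight.

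We have $|F|\le|U|+w$, and each vertex of $U$ has degree at least 2 in $F$. Since the degrees in $F$ sum to at most $2|F|$,
$$\sum_{v\in U}(\deg_F v-2)+\sum_{v\notin U}\deg_F v\le2w.$$
It follows that the degrees that are at least 3 sum to at most $6w$. By the last budget, $U$ contains at most $N'$ solitary items, so $F$ touches at most $N'+2w$ of them.

Release each solitary item on an edge of $F$ that meets a vertex of degree at least 3. There are at most $6w$ such items. Delete the released vertices from the graph. An edge keeps its other endpoint, or is dropped if it has none.

The edges in the support of $x$ that still have two endpoints now form disjoint paths and cycles. Consider one with $m>1/\varepsilon$ solitary items. Release and delete $\lceil\varepsilon m\rceil\le2\varepsilon m$ of them, starting with the first and proceeding in steps of $1/\varepsilon$. Let $R$ be the set of all released items. Then $|R|\le6w+2\varepsilon(N'+2w)$, and each component of the support has at most $2/\varepsilon+1$ vertices.

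Give each edge the profit $p(I_e\setminus R)$. The value of $x$ is then at least $\pi-p(R)$. Since the graph is bipartite, the restriction of $x$ to a component is a convex combination of matchings. The matchings of a component can be listed in polynomial time.

Solve a second linear program, which chooses a convex combination of matchings in each component and maximizes the profit subject to the budgets. Its value is at least $\pi-p(R)$. It has one equation per component and $w$ further constraints. Hence, at an optimal vertex, all but $w$ components choose a single matching. Let $\mathcal M$ be the union of these matchings. In each other component take a most profitable matching, and let $\mathcal M'$ be their union. □

The edges of $\mathcal M'$ will be packed in new bins, so they must not use many containers. Call an edge *wide* if it uses more than $\varepsilon N_2/b$ containers. A matching within the budgets uses at most $HN_2$ containers, and thus has at most $Hb/\varepsilon$ wide edges.

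We guess the wide edges of the matching in Lemma 4.3 and subtract their usage from the budgets. We delete all wide edges, and all edges that meet a guessed one. We then apply Lemma 4.4 to the remaining graph, budgets and profit, and add the guessed edges to $\mathcal M$. Now $\mathcal M'$ uses at most $\varepsilon N_2$ containers.

### 4.4 Packing the Items

1. Put each item of $R$ in a new bin, and omit it from all sets $I_e$.
2. Open the $N_2$ guessed bins, and give the edges of $\mathcal M$ their containers and pair bins. For $\mathcal M'$, open a new bin for each container, including those in pair bins, and for each edge of the second kind. This adds at most $\varepsilon N_2+b$ bins.
3. Spread the block of each edge of the second kind in $\mathcal M$ evenly over the bins of its template. By the budgets, this fractional assignment fits in the residual capacities. Lemma 2.1 makes it integral with at most $\lceil4\varepsilon N_2\rceil$ new bins.
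4. Fill the containers as computed for the edges, and put each discarded item in a new bin. At most $2HN_2$ containers are used, so this adds at most $2\beta HN_2=2\varepsilon N_2$ bins.
5. Arrange the overflow items of each edge in batches of $1/\beta$ items. A batch has one color and size at most $\lambda/\beta=\sigma$. Each complete batch gets a new bin, which adds at most $2\varepsilon N_2$ bins. An edge with overflow has at least two containers, and so has a reserve. Put its incomplete batch there, where its color already has compartments.

Every guess for which the linear programs are feasible yields a feasible packing. The scheme returns the most profitable one. Together with Lemmas 4.1, 4.3 and 4.4, this gives the following.

**Theorem 4.5** *Fix $\varepsilon,H,\delta$. Given $A$ and $N'$, the scheme finds a feasible packing at least as profitable as every $(A,H,\delta)$-regular packing in at most $N'$ bins. It uses $(1+O(\varepsilon))N'$ bins plus a constant, and runs in time polynomial in the input length, $N'$ and $\hat P$.*

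## 5 Minimizing the Number of Bins

Run the scheme of Section 4 with $(A_t,H,\delta_t)$ for each $t\le1/\varepsilon$, taking for $N'$ the bound in Theorem 3.2, and keep the most profitable packing. After dividing $\varepsilon$ by an absolute constant, we obtain our main result.

**Theorem 5.1** *Fix $\varepsilon>0$. For VPSD with identical bins and integer profits, a deterministic algorithm packs profit at least $\mathrm{OPT}_N$ in at most $(3/2+\varepsilon)N+O_\varepsilon(1)$ bins. Its running time is polynomial in the input length and the total profit.*

**Theorem 5.2** *For every fixed $\varepsilon>0$, a deterministic polynomial time algorithm packs any instance of Min-VPSD in at most $(3/2+\varepsilon)\mathrm{OPT}+O_\varepsilon(1)$ bins.*

**Proof:** Give every item profit 1. Apply Theorem 5.1 for $N=1,2,\dots$, and stop when all items are packed. This happens for some $N\le\mathrm{OPT}$. □

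The matching lower bound is the usual reduction from Partition, repeated once for each color.

**Theorem 5.3** *Let $\rho<3/2$. Unless $P=NP$, no polynomial time algorithm for Min-VPSD always uses at most $\rho\,\mathrm{OPT}+o(\mathrm{OPT})$ bins. This holds even if the algorithm's bins have any compartment capacity less than 2.*

**Proof:** Take a Partition instance, scaled so that its numbers lie in $(0,1]$ and sum to 2. Create $m$ colors of requirement 1, each with one item for every number. No bin can hold two colors. If a partition exists, then $\mathrm{OPT}=2m$. Otherwise every packing uses at least $3m$ bins. For a sufficiently large constant $m$, the algorithm would distinguish the two cases. □

## 6 Maximizing the Profit

For large $N$, it suffices to keep the best bins found by Theorem 5.1. The additive constant calls for a separate treatment of small $N$. For this we use guessing and basic solutions, in the spirit of the single-bin scheme of [13].

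First replace each $p_i$ by $\lfloor np_i/(\varepsilon p_{\max})\rfloor$. Since every item fits alone in a bin, this loses at most an $\varepsilon$ fraction of the optimum. The total profit is now polynomial.

**Lemma 6.1** *For every fixed $N$, Max-VPSD has a PTAS.*

**Proof:** Guess the optimal value $\pi$, and let $\theta=\varepsilon\pi/(3N)$. Fix an optimal solution. Guess its items of profit more than $\theta$, together with their bins. Pack them, and delete all other items of profit more than $\theta$. Also guess the colors that contribute more than $\theta$, and for each of them the set of bins where it occurs. Both lists have length at most $3N/\varepsilon$, and the second includes the colors of the guessed items.

For a color $k$ and a set $J$ of bins, let $\Pi(k,J)$ be the polytope of fractional assignments of the remaining items of $k$ to $J$, where each item is assigned to extent at most 1. For a guessed color, allow only its guessed set $J$. For every other color, allow all sets $J$, but add to $\Pi(k,J)$ the constraint that the profit is at most $\theta$.

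Choose weights $y_{kJ}\ge0$ with $\sum_Jy_{kJ}=1$, and points $x^{kJ}\in\Pi(k,J)$, to maximize the profit of $\sum_{k,J} y_{kJ}x^{kJ}$ subject to the $2N$ bin capacities. Here $(k,J)$ uses $y_{kJ}c_k$ compartments in each bin of $J$. This is a linear program in the variables $y_{kJ}$ and $y_{kJ}x^{kJ}$. Including the guessed items, its value is at least $\pi$.

Keep the points $x^{kJ}$ fixed, and move to an optimal vertex in $y$. At most $2N$ colors have fractional weights, and none of them was guessed. Dropping them loses at most $2N\theta$.

Every remaining color now has one set of bins, and the compartment constraints hold. Keep these sets fixed, and find an optimal vertex of the fractional assignment problem with only the item constraints and the $N$ volume constraints. At most $N$ items are neither fully rejected nor fully assigned to one bin. Dropping them loses at most $N\theta$. The total loss is at most $3N\theta=\varepsilon\pi$. □

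**Theorem 6.2** *For every fixed $\varepsilon>0$, Max-VPSD with identical bins has a deterministic polynomial time $(3/2+\varepsilon)$-approximation algorithm.*

**Proof:** Scale the profits as above, and let $b_\varepsilon$ be the additive constant in Theorem 5.1. If $N<b_\varepsilon/\varepsilon$, use Lemma 6.1. Otherwise Theorem 5.1 packs at least the optimal scaled profit in at most $(3/2+2\varepsilon)N$ bins. The $N$ most profitable of these bins hold at least a $1/(3/2+2\varepsilon)$ fraction of it. Rescaling $\varepsilon$ completes the proof. □

## 7 Approximation Schemes with Extra Volume

By Theorem 5.3, a few extra compartments do not lower the threshold for Min-VPSD. A little extra volume does.

**Theorem 7.1** *Fix $\varepsilon>0$, and let the algorithm use identical bins of volume $1+\varepsilon$ and compartment capacity 1, while the optimum uses unit bins. In deterministic polynomial time, one can pack all items in $(1+\varepsilon)\mathrm{OPT}+O_\varepsilon(1)$ bins. One can also pack profit at least $\mathrm{OPT}_N/(1+\varepsilon)$ in $N$ bins.*

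**Proof:** Apply Lemma 2.2 to an optimal packing in $N$ bins, and divide all item sizes by $1+\varepsilon$. Every bin now has size at most $1-\varepsilon/2$. The packing is therefore $(\emptyset,K,\varepsilon/2)$-regular, with V-bins only.

For integer profits, Theorem 4.5 then packs profit at least $\mathrm{OPT}_N$ in $(1+O(\varepsilon))N+O_\varepsilon(1)$ enlarged bins. Use this in place of Theorem 5.1 in the proofs of Theorems 5.2 and 6.2, and rescale $\varepsilon$. □

## References

[1] N. Bansal, M. Eliáš and A. Khan. Improved approximation for vector bin packing. In *Proc. of SODA*, 1561–1579, 2016.

[2] C. Chekuri, J. Vondrák and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *Proc. of SODA*, 2011.

[3] T. Cohen, A. Kulik and H. Shachnai. Improved approximation for two-dimensional vector multiple knapsack. arXiv:2307.02137, 2023.

[4] L. Epstein, C. Imreh and A. Levin. Class constrained bin packing revisited. *Theoretical Computer Science*, 411(34–36):3073–3089, 2010.

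[5] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within 1+ε in linear time. *Combinatorica*, 1(4):349–355, 1981.

[6] L. Fleischer, M. X. Goemans, V. S. Mirrokni and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research*, 36(3):416–431, 2011.

[7] F. Grandoni, R. Ravi, M. Singh and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 146:525–554, 2014.

[8] K. Jansen, A. Lassota and M. Maack. Approximation algorithms for scheduling with class constraints. In *Proc. of SPAA*, 2020.

[9] N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *Proc. of FOCS*, 312–320, 1982.

[10] A. Kulik, M. Mnich and H. Shachnai. Improved approximations for vector bin packing via iterative randomized rounding. In *Proc. of FOCS*, 2023. arXiv:2205.12828.

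[11] A. Ray. There is no APTAS for 2-dimensional vector bin packing: Revisited. arXiv:2104.13362, 2021.

[12] H. Shachnai and T. Tamir. Polynomial time approximation schemes for class-constrained packing problems. *J. of Scheduling*, 4(6):313–338, 2001.

[13] H. Shachnai and T. Tamir. Approximation schemes for generalized two-dimensional vector packing with application to data placement. *J. of Discrete Algorithms*, 10:35–48, 2012. Preliminary version in *Proc. of APPROX*, 2003.

[14] G. J. Woeginger. There is no asymptotic PTAS for two-dimensional vector packing. *Information Processing Letters*, 64(6):293–297, 1997.
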